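\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]

\title{Finite Sample Accuracy of the Diagonal Wishart Null for Many Correlated F-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parametric bootstrap joint (PBJ) testing procedure rests on a theorem of Vandekar et al.: for a fixed number $V$ of tests, null F-statistics converge jointly to the diagonal of a Wishart matrix. We replace this limit by finite sample bounds that hold for every correlation matrix and let $V$, the numerator degrees of freedom $k$, and the residual degrees of freedom $\nu$ vary together. The $n$ subjects are independent, $L=\log(3nV)$, and joint distribution functions are compared where the Wishart probability exceeds a fixed positive constant. For normal errors the approximation error is $O\{L(k+L)/\nu\}$, and this order is attained for all $k$ and $\nu$ when $V\ge n$ and $n$ is large. The chi-squared transformation used by the PBJ gives the bound $O\{L^{3/2}(\min(k,\nu)+L)^{1/2}/\nu\}$. For a class of errors that includes all log-concave laws, we obtain $O\{L^{3/2}(h+k/\nu)^{1/2}\}$, where $h$ is the largest leverage of the tested variables. A slower bound covers sub-Gaussian errors. The bounds for the transformed statistics also bound the excess family-wise error rate of the PBJ with exact bootstrap quantiles.

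\medskip\noindent Hypothesis testing; FWE control; Wishart distribution
\end{abstract}

\section{Introduction}

A voxel-wise imaging analysis fits one linear model at each of $V$ locations, and $V$ is usually far larger than the number of subjects $n$. Neighboring test statistics can be almost perfectly correlated, so controlling the family-wise error rate (FWER) without losing power requires their joint null distribution. The parametric bootstrap joint (PBJ) procedure of Vandekar et al.\ \cite{V} transforms the F-statistics to have chi-squared marginals and compares them with the diagonal of a Wishart matrix built from the residual correlations. Its justification, Theorem 3.1 of \cite{V}, is a limit as $n\to\infty$ with $V$ and the size of the model fixed. The authors observe that the procedure can also work when $V>n$, although the estimated correlation matrix is then singular, and they leave this unexplained.

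Much more is now known about maxima of many statistics, beginning with \cite{CCK}. For standardized sums of independent vectors with entries bounded by $B/\sqrt n$, the Gaussian approximation over rectangles has sharp order $Bn^{-1/2}\log^{3/2}V$ for arbitrary covariance \cite{CCKK}; see also \cite{LM}, and \cite{FK} for log-concave summands. Sharp rates for self-normalized sums are given in \cite{SZ}. Das \cite{Das} reaches the range $\log V=o(\sqrt n)$ when third moments vanish and, under further assumptions, obtains coverage errors of order $1/n$ up to logarithms. A Satterthwaite correction for Studentized suprema is studied in \cite{Sat}. These results correspond to tests on one degree of freedom. An F-test on $k$ degrees of freedom involves a ball in $\R^k$, and replacing the ball by a polytope adds at least a multiple of $k$ to $\log V$. Norms of Gaussian blocks of growing dimension are considered in \cite{IG}, and we claim no novelty for the anti-concentration of such norms.

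Here we bound the error of the diagonal Wishart approximation jointly in $V$, $k$, and the residual degrees of freedom $\nu$, with no condition on the correlations. The bounds apply where the Wishart probability exceeds a fixed positive constant, which includes the range used for testing. Put $L=\log(3nV)$. For normal errors, $V\ge n$, and large $n$, the exact worst-case order is $\min\{1,L(k+L)/\nu\}$. Bounding the variance estimates uniformly would give only the slower rate $L\{(k+L)/\nu\}^{1/2}$. For normal errors we also show that the chi-squared transformation removes every restriction on $k$ once $L^3=o(\nu)$. For log-concave errors we obtain a root-leverage bound with the factor $L^{3/2}$ and without the cost of a polytope approximation. The bounds carry over to the FWER of the PBJ.

The proofs use interpolation and Stein identities, as in \cite{FK}, and the sign of mixed derivatives that underlies the Slepian and Sudakov--Fernique inequalities \cite{Ch}. The main step is to choose interpolations that reduce the problem to a parabolic inequality in one variable. We handle that inequality with a quadratic penalty, a standard device for maximum principles; quadratic comparison functions also appear in the martingale limit theorem of \cite{SS}. The conditioning used for the bootstrap comes from rotation tests \cite{La}.

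Section \ref{sec:over} describes the model and the procedures. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplement.

\section{Overview of the Model and Testing Procedures}\label{sec:over}

For voxels $v=1,\ldots,V$ let
\begin{equation}\label{eq:model}
Y_v=X_0\alpha_v+X_1\beta_v+\epsilon_v\in\R^n,
\end{equation}
where $X=[X_0,X_1]$ is fixed, has full column rank $m<n$, and $X_1$ has $k\ge1$ columns ($k$ is $m_1$ in \cite{V}). The rows $\epsilon_{i\cdot}=(\epsilon_{i1},\ldots,\epsilon_{iV})$ are independent and centered, with a common covariance matrix that has positive diagonal. All statistics are scale invariant, so we take this matrix to be a correlation matrix $\Sigma$. It may be singular.

Let $Q$ be the residual forming matrix of $X$ and $H+Q$ that of $X_0$. Then $H$ and $Q$ are mutually orthogonal projections of ranks $k$ and $\nu=n-m$. The hypothesis $H_{0v}:\beta_v=0$ is tested with
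\[
F_v=\frac{Y_v^THY_v/k}{Y_v^TQY_v/\nu},\qquad Z_v=\Phi_k^{-1}\{\Phi_{k,\nu}(F_v)\},
\]
where $\Phi_k$ and $\Phi_{k,\nu}$ are the $\chi^2_k$ and $\mathcal F(k,\nu)$ distribution functions. Let $W\sim\operatorname{diag}\{\mathcal W_V(k,\Sigma)\}$. That is, $W_v=|\xi_v|^2$, where the $k\times V$ matrix $[\xi_1,\ldots,\xi_V]$ has independent $\mathcal N(0,\Sigma)$ rows. Inequalities between vectors are componentwise.

\begin{definition}[Approximation error]
For a random vector $U\in\R^V$ and $0\le\gamma<1$, let
\[
\K_\gamma(U)=\sup\big\{|\P(U\le x)-\P(W\le x)|: x\in\R^V,\ \P(W\le x)\ge\gamma\big\}.
\]
\end{definition}

Raising $x$ until $\P(W\le x)=\gamma$ shows that $\K_0\le\gamma+\K_\gamma$. Hence $\K_\gamma\to0$ for every $\gamma>0$ if and only if the joint distribution functions approach each other uniformly.

\begin{procedure}[PBJ \cite{V}]\label{proc}
Let $\hat\Sigma_{vw}=Y_v^TQY_w/(|QY_v||QY_w|)$. For a set $I$ of voxels, let $\hat x(I)$ be the $1-\alpha$ quantile of $\max_{v\in I}W^*_v$, where $W^*\sim\operatorname{diag}\{\mathcal W_V(k,\hat\Sigma)\}$ given the data. The single-step procedure rejects $H_{0v}$ if $Z_v>\hat x(\{1,\ldots,V\})$. The step-down procedure repeats this rule on the hypotheses not yet rejected until it makes no new rejection.
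\end{procedure}

We use exact bootstrap quantiles, so Monte Carlo error is not included. If a residual vector vanishes, the statistics may be defined arbitrarily.

\section{Accuracy of the Parametric-Bootstrap}\label{sec:main}

Throughout, $L=\log(3nV)$ and $0<\gamma<1$.

\subsection{Null distribution with normal errors}

\begin{theorem}\label{thm:normal}
Assume model \eqref{eq:model} with jointly normal errors and all $\beta_v=0$. There is a constant $C$ depending only on $\gamma$, and there are absolute constants $c,n_0>0$, such that the following hold.
\begin{enumerate}
\item For every $\Sigma$,
\begin{equation}\label{eq:raw}
\K_\gamma(kF)\le C\,\frac{L(k+L)}{\nu}.
\end{equation}
\item For every $\Sigma$,
\begin{equation}\label{eq:trans}
\K_\gamma(Z)\le C\,\frac{L^{3/2}\{\min(k,\nu)+L\}^{1/2}}{\nu}.
\end{equation}
\item If $\Sigma=I$, $V\ge n\ge n_0$, and $\gamma\le1/2$, then $\K_\gamma(kF)\ge c\min\{1,L(k+L)/\nu\}$.
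\end{enumerate}
\end{theorem}

Thus, for normal errors and $V\ge n\to\infty$, the approximation in Theorem 3.1 of \cite{V} holds uniformly over $\Sigma$ if and only if $(k+\log V)\log V=o(n-m)$. The transformed statistics have a wider range of validity, since \eqref{eq:trans} tends to zero for every $k$ when $L^3=o(\nu)$.

\subsection{Null distribution with nonnormal errors}

Without normality some condition on the design is needed, although none is stated in \cite{V}. If $X$ is the indicator of the first subject and the errors are identically distributed, then $F_v$ converges to $\epsilon_{1v}^2$. We measure the design by
\[
h=\max_iH_{ii},\qquad \iota=\frac hk+\frac1\nu,\qquad \Delta_X=\frac{\sum_i(\nu H_{ii}-kQ_{ii})^2}{k\nu(k+\nu)}.
\]
Designs with $\Delta_X=0$ are quadratically balanced in the sense of \cite{At}. If $H$ and $Q$ have constant diagonals, as in a balanced analysis of variance, then $\Delta_X=0$ and $\iota\le2/\nu$.

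\begin{definition}[Pairwise Stein condition]\label{def:stein}
The errors satisfy the \emph{pairwise Stein condition} with constant $M$ if there are $V\times V$ matrices $\tau_i=\tau_i(\epsilon_{i\cdot})$ such that $\E\{\epsilon_{iv}f(\epsilon_{i\cdot})\}=\sum_w\E\{\tau_{i,vw}\partial_wf(\epsilon_{i\cdot})\}$ for smooth $f$ with bounded gradient, and
\[
\|u^T\epsilon_{i\cdot}\|_p\le Mp,\qquad \|u^T\tau_iu'\|_p\le Mp^2\qquad(p\ge2)
\]
whenever $u,u'$ are supported on the same two coordinates and $u^T\Sigma u\le1$, $u'^T\Sigma u'\le1$.
\end{definition}

\begin{theorem}\label{thm:non}
Assume model \eqref{eq:model} with all $\beta_v=0$. The following hold for every $\Sigma$, with $C$ depending only on $\gamma$ and $M$.
\begin{enumerate}
\item Under the pairwise Stein condition,
\begin{equation}\label{eq:stein}
\K_\gamma(kF)+\K_\gamma(Z)\le CL^{3/2}(h+k/\nu)^{1/2}.
\end{equation}
The same bound holds, with $C$ depending only on $\gamma$, if every row $\epsilon_{i\cdot}$ is log-concave.
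\item If $\|\epsilon_{iv}\|_p\le M\sqrt p$ for all $i,v$ and $p\ge2$, then
\begin{equation}\label{eq:subg}
\K_\gamma(Z)\le C\{L\Delta_X^{1/2}+(L^{13}\iota)^{1/8}\}.
\end{equation}
\end{enumerate}
\end{theorem}

The first part covers skewed images, such as independent exponential noise passed through any linear smoother. The second part combines Theorem \ref{thm:normal} with the usual Lindeberg argument for quadratic forms (see \cite{Ko}).

\subsection{Finite sample control of the FWER}

\begin{theorem}\label{thm:fwer}
Assume model \eqref{eq:model} and let $0<\alpha<1$. The following hold for both versions of Procedure \ref{proc}.
\begin{enumerate}
\item Let $\Delta$ be the rate multiplying $C$ in \eqref{eq:trans}, \eqref{eq:stein}, or \eqref{eq:subg}, and let the errors satisfy the corresponding assumption. For every $\Sigma$ and every configuration of true and false hypotheses,
\[
\mathrm{FWER}\le\alpha+C\Delta,
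\]
where $C$ depends only on $\alpha$ and $M$. If all hypotheses are true, then $|\mathrm{FWER}-\alpha|\le C\Delta$.
\item Suppose the errors are normal, all hypotheses are true, $k=1$, $m\le n/2$, $V\ge n^2$, and $n\ge n_0(\alpha)$. Then $\mathrm{FWER}\ge\alpha+c\min(1,L^2/n)$ for some $\Sigma$, where $c=c(\alpha)>0$.
\end{enumerate}
\end{theorem}

For normal errors, $k=1$, and $m\le n/2$, the PBJ therefore has asymptotic control uniformly over $\Sigma$ exactly when $\log V=o(\sqrt n)$.

\section{Discussion}\label{sec:disc}

The results explain why a singular $\hat\Sigma$ need not harm the PBJ. By Lemma \ref{lem:sigma}, the null distribution is stable when each correlation $\rho$ is perturbed by a small fraction of $1-|\rho|$. This requirement involves two voxels at a time, and rank plays no part in it. For normal errors and $k\le\nu$, the second-order rate arises because $\hat\Sigma$ only has to be close to the sample correlation matrix of the reduced model.

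We have proved sharpness for \eqref{eq:raw} for all degrees of freedom, and for the FWER under normal errors when $k=1$. We do not prove matching lower bounds for \eqref{eq:trans}, \eqref{eq:stein}, or \eqref{eq:subg}, and we do not expect the exponents in \eqref{eq:subg} to be optimal. The constants are not explicit, so the bounds describe how the error scales and do not certify a particular sample size.

\pagebreak
\begin{center}\textbf{\large Supplementary material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary proofs}

\subsection{Notation and preliminary properties}

Put $N=k+\nu$, $\kappa=\sqrt L$, $\omega=\sqrt{L/\nu}$, and $\delta=e^{-5L}$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$, and $C$ involve constants that depend only on $\gamma,\alpha,M$. The upper bounds use only $L\ge\log(3nV)$, so they apply with the same $L$ to any subset of the voxels. Each upper bound is trivial unless its rate is below a small constant, which we assume. In particular $L^2/\nu$ is small.

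A statement holds \emph{typically} if it fails with probability $O(e^{-100L})$. Our tail bounds give any fixed exponent at the cost of a constant, so they can be imposed on all subjects and all pairs of voxels at once. A quantity is \emph{negligible} if it is $O(e^{-3L})$.

The $\chi_k$ distribution has variance at most one and satisfies $\P(|\chi_k-\sqrt k|>1+y)\le2e^{-y^2/2}$. Its density is at most one, is log-concave, and has logarithmic derivative $-\mu_k$, where
\begin{equation}\label{eq:mu}
\mu_k(r)=r-\frac{k-1}r=2(r-\sqrt k)+\frac{1-(r-\sqrt k)^2}{r}.
\end{equation}
Like every log-concave density with variance at most one, it is at least a constant times the smaller of the two tail probabilities.

Write $\Psi(r)=\P(\sqrt W\le r)$. Call $r\in\R^V$ \emph{admissible} if $r_v\gtrsim\sqrt k$ and $|r_v-\sqrt k|\lesssim\kappa$ for all $v$. Then $|\mu_k(r_v)|\lesssim\kappa$, and a small constant shift of $r$ is again admissible. Define $r_*$ by $\P(\chi_k>r_*)=e^{-2L}$. Thresholds with
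\begin{equation}\label{eq:reduced}
\Psi(r)\ge\gamma/2,\qquad \max_vr_v\le r_*
\end{equation}
are admissible, because $\max(\gamma/2,\sqrt k-C)\le r_v\le\sqrt k+C\kappa$.

It suffices to prove the upper bounds in Theorems \ref{thm:normal} and \ref{thm:non} at $x_v=r_v^2$ with $r$ satisfying \eqref{eq:reduced}. To see this we use independent copies, as in \cite[Remark 2.1]{SZ}. Apply the restricted bound to $\lfloor e^{2L}/2\rfloor$ independent copies of one voxel, at the common threshold $r_*$. This changes $L$ and $M$ by bounded factors. The Wishart probability is at least $1/2$, so the probability for the statistics is at least $1/4$. Hence each statistic exceeds $r_*^2$ with probability $O(e^{-2L})$, and capping all thresholds at $r_*$ costs $O(1/n)$.

\begin{lemma}[Properties of pairs]\label{lem:pair}
\leavevmode
\begin{enumerate}
\item The Gram matrix $\Gamma_j$ of a $j\times2$ standard normal matrix typically equals $jI+O(\kappa\sqrt j+L)$.
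\item If $\xi,\xi'$ are jointly normal $\mathcal N(0,I_j)$ vectors with cross-covariance $\rho I_j$, then typically $\big||\xi|-|\xi'|\big|\lesssim\kappa\sqrt{1-|\rho|}$.
\item Let $\Gamma$ be symmetric with $\|\Gamma-I\|\le a\le1/2$. Let $u,u'$ be unit vectors with $u^Tu'=\rho$, and let $\rho'$ be their cosine in the inner product given by $\Gamma$. Then
\[
|\rho'-\rho|\lesssim a(1-\rho^2),\qquad1-\rho'^2\asymp1-\rho^2,\qquad \Big|\log\frac{u^T\Gamma u}{u'^T\Gamma u'}\Big|\lesssim a\sqrt{1-\rho^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first property follows from the $\chi_j$ tail bound and polarization. For the second, take $\rho\ge0$ and write $|\xi|^2-|\xi'|^2=(\xi-\xi')^T(\xi+\xi')$. The factors are independent, so this is typically $O(\kappa\sqrt{1-\rho}\,|\xi+\xi'|)$. Divide by $|\xi|+|\xi'|$.

For the third, any bilinear form $\mathcal B$, with $\mathcal B[u]=\mathcal B(u,u)$, satisfies
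\begin{equation}\label{eq:polar}
\mathcal B(u,u')+\mathcal B(u',u)-\rho(\mathcal B[u]+\mathcal B[u'])=\tfrac{1-\rho}2\mathcal B[u+u']-\tfrac{1+\rho}2\mathcal B[u-u'].
\end{equation}
The right side has absolute value at most $2\|\mathcal B\|(1-\rho^2)$. Apply this to the form $\Gamma-I$ in the inner product $I+s(\Gamma-I)$, after normalizing the vectors. The cosine $\rho_s$ then satisfies $|d\rho_s/ds|\le2a(1-\rho_s^2)$, which gives the first two claims. The last follows from $u^T\Gamma u-u'^T\Gamma u'=(u-u')^T(\Gamma-I)(u+u')$.
\end{proof}

\subsection{A comparison principle}

Let $\sigma_t=(1-t)^{-1/2}$. In this subsection, primes on functions denote derivatives in $z$.

\begin{lemma}\label{lem:max}
Let $G_t(z)\in[0,1]$ be jointly continuous for $0\le t\le1$ and $|z|\le3K^{-1/2}$, twice differentiable in $z$, and have a jointly continuous $t$-derivative for $0<t<1$. Suppose that on this range
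\[
|G_0'|\le\sqrt K,\qquad G_0''\le K,\qquad|\partial_tG_t|\le\eta\{G_t''+\sigma_t(\sqrt K|G_t'|+K)\},
\]
and that $2G_1(z)\le G_1(0)+G_1(2z)+K(z^2+\eta)$ for $|z|\le K^{-1/2}$. Then $|G_1(0)-G_0(0)|\le91\eta K$.
\end{lemma}

\begin{proof}
Put $e_t=G_t-G_0$. For $|y|\le2K^{-1/2}$ let $M_y(t)=\max_z\{e_t(z)-3K(z-y)^2\}$. Since $|e_t|\le1$, every maximizer has $|z-y|<K^{-1/2}$ and is interior. At a maximizer $|G_t'|\le7\sqrt K$ and $G_t''\le7K$, so $|\partial_tG_t|\le15\eta K\sigma_t$. The function $M_y$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Where its derivative exists, it equals $\partial_tG_t$ at a maximizer. As $M_y(0)=0$, we get $|M_y(1)|\le30\eta K$. In particular $e_1(y)\le30\eta K$.

For the lower bound, let $z$ attain $M_0(1)$. The last assumption and $G_0''\le K$ give $2e_1(z)\le e_1(0)+e_1(2z)+2Kz^2+\eta K$. Therefore
\[
-60\eta K\le2e_1(z)-6Kz^2\le e_1(0)+31\eta K.\qedhere
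\]
\end{proof}

Fix a smooth, nonincreasing, log-concave $\psi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For a random vector $T\in\R^V$ put
\[
g=\prod_v\psi\{(T_v-z)/\delta\},\qquad G(z)=\E g,\qquad|z|\le z_0,
\]
where $z_0$ is a small positive constant. Then $\P(T\le z)\le G(z)\le\P(T\le z+\delta)$. Let $g_v,g_{vw}$ be the partial derivatives in $T$. We have $g_v\le0$, and $g_{vw}\ge0$ for $v\ne w$. Call $v$ \emph{active} if $z\le T_v\le z+\delta$. A derivative of $g$ vanishes unless its subscripts are active.

We use identities of the following form, the second for a path $T=T^t$:
\begin{align}
\sum_w\E(A_{vw}g_{vw})&=\E(a_vg_v)\quad\text{for each }v,\label{eq:A}\\
\partial_tG_t&=\sum_{v,w}\E(B_{vw}g_{vw})+\sum_v\E(b_vg_v).\label{eq:B}
\end{align}
The random coefficients do not depend on $z$. A bar denotes symmetrization, as in $\bar A_{vw}=(A_{vw}+A_{wv})/2$. Two conventions apply.
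\begin{itemize}
\item On the event that its subscripts are active, each coefficient must have $L^2$ norm $O(e^{10L})$. A factor $\sigma_t$ is allowed for $0<t<1$. This will be apparent from the explicit formulas. Since $|g_v|+|g_{vw}|\lesssim\delta^{-2}$, the Cauchy--Schwarz inequality shows that atypical events contribute negligibly, up to the same factor.
\item The terms $\delta^2$ in the conditions below are allowed only if $\P(v\text{ is active})\lesssim\delta$ for all $v$. They then contribute $\delta^2\sum_{v\ne w}\E g_{vw}\lesssim V^2\delta$, which is negligible.
\end{itemize}

Let $\eta\ge e^{-L}$ be small. Call $T$ \emph{regular} if \eqref{eq:A} holds and typically, for active voxels,
\[
|A_{vv}-1|\lesssim\eta,\qquad|a_v|\lesssim\kappa,\qquad A_{vv}+A_{ww}-2\bar A_{vw}\ge-C\delta^2.
\]
For the basic example write $R_v=|\xi_v|=\sqrt{W_v}$ and $\theta_v=\xi_v/R_v$. Let $D_v^R$ be differentiation in $R_v$ with $\theta_v$ and all $\xi_w-\Sigma_{vw}\xi_v$ held fixed. These variables are independent of $R_v$, so integration by parts gives
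\begin{equation}\label{eq:ibp}
\E D_v^Rf=\E\{\mu_k(R_v)f\},\qquad D_v^RR_w=\Sigma_{vw}\theta_v^T\theta_w.
\end{equation}
When $k=1$, $f$ must vanish near $R_v=0$. Taking $f=g_v$ shows that $\sqrt W-r$ is regular for every admissible $r$ and every $\Sigma$.

\begin{lemma}\label{lem:comp}
\leavevmode
\begin{enumerate}
\item If $T$ is regular, then $\P(T\le y)-\P(T\le-y)\lesssim\kappa(y+\delta)$ for $y\ge0$. In particular, for admissible $r$ and scalar $y$,
\begin{equation}\label{eq:anti}
|\Psi(r+y)-\Psi(r)|\lesssim\kappa(|y|+\delta).
\end{equation}
\item Let $T^t$ be a path for which $G_t$ has the smoothness required in Lemma \ref{lem:max}. Let $T^0$ be distributed as $\sqrt W-r$, with $r$ admissible and $\Psi(r)\gtrsim1$, and let $T^1$ be regular. Suppose that for $0<t<1$, \eqref{eq:A} and \eqref{eq:B} hold and typically, for active voxels,
\begin{gather}
A_{vv}=1,\qquad B_{vv}=0,\qquad|a_v|\lesssim\sigma_t\kappa,\qquad|b_v|\lesssim\sigma_t\eta\kappa,\label{eq:one}\\
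1-\bar A_{vw}+C\delta^2\ge0,\qquad|\bar B_{vw}|\lesssim\eta(1-\bar A_{vw}+C\delta^2)+\delta^2\qquad(v\ne w).\label{eq:two}
\end{gather}
Then $|\P(T^1\le0)-\Psi(r)|\lesssim\eta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For regular $T$ put $p(z)=-\sum_v\E(A_{vv}g_v)$. Since $G'=-\sum_v\E g_v$, we have $|p-G'|\lesssim\eta G'+e^{-3L}$. By \eqref{eq:A} and the signs of the derivatives,
\[
p'=\sum_{v\ne w}\E\{(A_{vv}-A_{vw})g_{vw}\}+\sum_v\E(a_vg_v)\ge-C\kappa(p+e^{-2L}).
\]
Thus $e^{C\kappa z}(p+e^{-2L})$ is nondecreasing. Integrating over an interval of length $z_0/(2\kappa)$ and using $\int G'\le1$ gives $p\lesssim\kappa$ for $|z|\le z_0/2$. Hence $G'\lesssim\kappa$ and $p'\ge-CL$ there. The bound on $G'$ proves the first part. Also, for $|z|\le z_0/4$,
\begin{equation}\label{eq:mid}
2G(z)-G(0)-G(2z)=\int_0^z\{G'(y)-G'(y+z)\}\,dy\le C(Lz^2+\eta\kappa|z|+e^{-3L})\le C(Lz^2+\eta).
\end{equation}

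For the second part, let $J\ge0$ be the expectation of $\sum_{v\ne w}(1-\bar A_{vw}+C\delta^2)g_{vw}$ over the typical event. Subtracting \eqref{eq:A} from $G_t''=\sum_{v,w}\E g_{vw}$, and using \eqref{eq:B}, gives
\[
J\le G_t''+C\sigma_t(\kappa G_t'+1),\qquad|\partial_tG_t|\lesssim\eta\{J+\sigma_t(\kappa G_t'+1)\}.
\]
Take $K$ to be a large constant times $L$. By the first part, $G_0'\lesssim\kappa$, and so $G_0\gtrsim1$ for $|z|\le3K^{-1/2}$. At $t=0$ the function $g$ is jointly log-concave in $(\xi,z)$. Pr\'ekopa's theorem on marginals shows that $G_0$ is log-concave, so $G_0''\le G_0'^2/G_0\lesssim L$. Together with \eqref{eq:mid} for $T^1$, this verifies Lemma \ref{lem:max} with $C\eta$ in place of $\eta$. Removing the smoothing costs $O(\kappa\delta)$.
\end{proof}

\begin{lemma}[Changing the correlation matrix]\label{lem:sigma}
Let $\Sigma'$ be a correlation matrix with $|\Sigma'_{vw}-\Sigma_{vw}|\le\eta(1-|\Sigma_{vw}|)$ for all $v,w$, and let $\Psi_{\Sigma'}$ be the corresponding version of $\Psi$. Then $|\Psi_{\Sigma'}(r)-\Psi(r)|\lesssim\eta L$ for admissible $r$ with $\Psi(r)\gtrsim1$.
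\end{lemma}

\begin{proof}
Use the path $\Sigma^t=(1-t)\Sigma+t\Sigma'$. By \eqref{eq:ibp}, $1-A_{vw}\ge1-|\Sigma^t_{vw}|\ge(1-|\Sigma_{vw}|)/2$. Gaussian interpolation gives \eqref{eq:B} with $b_v=0$ and $B_{vw}=(\Sigma'_{vw}-\Sigma_{vw})\theta_v^T\theta_w/2$. Apply Lemma \ref{lem:comp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}

Let $\xi_v\in\R^k$ and $\zeta_v\in\R^\nu$ be the coordinates of $H\epsilon_v$ and $Q\epsilon_v$ in orthonormal bases, and put $R_v=|\xi_v|$ and $S_v=|\zeta_v|$. The two arrays are independent, and each has independent $\mathcal N(0,\Sigma)$ rows. Define $D_v^S$ from $\zeta$ as $D_v^R$ was defined from $\xi$, so that $\E D_v^Sf=\E\{\mu_\nu(S_v)f\}$. Put
\[
\bar\varphi=[\{\min(k,\nu)+L\}/\nu]^{1/2},\qquad\eta=\omega\bar\varphi.
\]
Then $\omega\le\bar\varphi\lesssim1$, and $\eta L$ is the rate in \eqref{eq:trans}. It is at most the rate in \eqref{eq:raw}.

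\paragraph{Step 1: the path.}
For an admissible number $r$ let $\varphi(r)=\arctan\sqrt{k/\nu}+\arcsin\{(r-\sqrt k)/\sqrt N\}$. This is the solution in $(0,\pi/2)$ of
\[
\sqrt\nu\sin\varphi-\sqrt k\cos\varphi=r-\sqrt k.
\]
We have $\varphi(r)\lesssim\bar\varphi$ and $|\varphi(r)-\varphi(r')|\lesssim|r-r'|/\sqrt N$. If $k\le\nu$, then $\varphi(r)\le\pi/3$ and $\varphi(r)\asymp r/\sqrt\nu$. Define the event $\mathcal E_v(r)=\{R_v\le S_v\tan\varphi(r)\}$.

Fix an admissible vector $r$ with $\Psi(r)\gtrsim1$. Write $\varphi_v=\varphi(r_v)$, $c_v=\cos(t\varphi_v)$, and $s_v=\sin(t\varphi_v)$. Let $S_v^\circ$ be $S_v-\sqrt\nu$ clipped to $[-C\kappa,C\kappa]$, with $C$ so large that typically no clipping occurs. Define
\begin{equation}\label{eq:path}
T_v^t=c_v(R_v-\sqrt k)-s_vS_v^\circ-(r_v-\sqrt k).
\end{equation}
Then $T^0=R-r$, and typically $T_v^1=R_v\cos\varphi_v-S_v\sin\varphi_v$. The independence and bounded densities of $R_v$ and $S_v$ give $\P(v\text{ is active})\lesssim\delta$.

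If $k\le\nu$ and $v$ is active, then $R_v-r_v=O(\varphi_v\kappa+z_0+\delta)=O(\omega r_v+z_0+\delta)$. Hence $R_v\asymp r_v$, even on atypical events. If $k>\nu$, then $k/L$ is large, $R_v\asymp\sqrt k$ typically, and $1/R_v$ has bounded second moment. In both cases, typically $s_v/R_v\lesssim\nu^{-1/2}$ for active $v$.

Integrating by parts with $f=g_v$ gives \eqref{eq:A} and \eqref{eq:B} with
\begin{align*}
A_{vw}&=(c_vD_v^R-s_vD_v^S)T_w,& a_v&=c_v\mu_k(R_v)-s_v\mu_\nu(S_v),\\
B_{vw}&=-\tfrac12\varphi_v(s_vD_v^R+c_vD_v^S)T_w,& b_v&=\partial_tT_v+\tfrac12\varphi_v\{s_v\mu_k(R_v)+c_v\mu_\nu(S_v)\}.
\end{align*}
Typically $A_{vv}=1$, $B_{vv}=0$, and $|a_v|\lesssim\kappa$ for active $v$. By \eqref{eq:mu}, the linear terms in $b_v$ cancel and
\[
b_v=\frac{\varphi_v}2\left\{s_v\frac{1-(R_v-\sqrt k)^2}{R_v}+c_v\frac{1-(S_v-\sqrt\nu)^2}{S_v}\right\}=O(\bar\varphi L/\sqrt\nu)=O(\eta\kappa).
\]
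This proves \eqref{eq:one} for $0\le t\le1$, without the factor $\sigma_t$.

\paragraph{Step 2: pairs of voxels.}
Fix $v\ne w$ and put $\rho=\Sigma_{vw}$. Let $\rho_1$ be the cosine of $\xi_v,\xi_w$, let $\rho_2$ be that of $\zeta_v,\zeta_w$, and put $d=1-\rho\rho_1$. Each of $1-|\rho|$, $1-|\rho_1|$, and $|\rho_1-\rho|$ is at most $d$. Typically,
\begin{equation}\label{eq:cos}
|\rho_2-\rho|\lesssim\omega d,\qquad\bar\varphi|\rho_1-\rho|\lesssim\omega d.
\end{equation}
The first bound is Lemma \ref{lem:pair}. If $k\ge CL$ with $C$ large, that lemma gives $|\rho_1-\rho|\lesssim d\sqrt{L/k}$, while $\bar\varphi\lesssim\sqrt{k/\nu}$. Otherwise $\bar\varphi\lesssim\omega$ and $|\rho_1-\rho|\le d$. This proves the second bound. It follows that
\begin{align*}
A_{vw}&=c_vc_w\rho\rho_1+s_vs_w\rho\rho_2=\rho\rho_1\cos\{t(\varphi_v-\varphi_w)\}+O(\omega d),\\
-2B_{vw}/\varphi_v&=s_vc_w\rho\rho_1-c_vs_w\rho\rho_2=\rho\rho_2\sin\{t(\varphi_v-\varphi_w)\}+O(\omega d).
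\end{align*}
The cosine in the first line lies in $[0,1]$, so $1-A_{vw}\ge d/2-O(\omega d)\ge d/4$. The sine is antisymmetric in $v,w$, so $|\bar B_{vw}|\lesssim(\varphi_v-\varphi_w)^2+\eta d$.

If both voxels are active, then $|T_v-T_w|\le\delta$. By \eqref{eq:path} and Lemma \ref{lem:pair}, typically
\[
|r_v-r_w|\lesssim\kappa\sqrt d+\kappa|\varphi_v-\varphi_w|+\delta.
\]
The middle term is $O(\omega|r_v-r_w|)$ and can be absorbed. Hence $(\varphi_v-\varphi_w)^2\lesssim\omega^2d+\delta^2\le\eta d+\delta^2$. This proves \eqref{eq:two} and the regularity of $T^1$. Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:core}
\Big|\P\Big\{\bigcap_v\mathcal E_v(r_v)\Big\}-\Psi(r)\Big|\lesssim\eta L.
\end{equation}

\paragraph{Step 3: thresholds.}
Apply Step 1 to a single voxel with an admissible threshold $r$. Then \eqref{eq:B} gives $|\partial_tG_t|\le C\eta\kappa G_t'+O(e^{-3L})$. Integrating along lines of slope $\pm C\eta\kappa$ in the $(t,z)$ plane gives, up to negligible terms,
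\[
\P(\chi_k\le r-C\eta\kappa)\le\P\{\mathcal E_v(r)\}\le\P(\chi_k\le r+C\eta\kappa).
\]
Now let the vector $r$ satisfy \eqref{eq:reduced}. Within distance $c/\kappa$ of $r_v$, the $\chi_k$ density is at least $ce^{-2L}$. The negligible terms can therefore be absorbed by a further shift of order $e^{-L}\le\eta$. The events $\mathcal E_v(\cdot)$ and $\{Z_v\le r_v^2\}$ are sublevel sets of $F_v$, and $Z_v\sim\chi_k^2$. Consequently
\begin{equation}\label{eq:thZ}
\{Z_v\le r_v^2\}=\mathcal E_v(r_v'),\qquad|r_v'-r_v|\lesssim\eta\kappa.
\end{equation}
Solving $\tan\varphi=r_v/\sqrt\nu$ gives
\begin{equation}\label{eq:thF}
\{kF_v\le r_v^2\}=\mathcal E_v(r_v''),\qquad r_v''=\sqrt k+\frac{r_v-\sqrt k}{\sqrt{1+r_v^2/\nu}}=r_v+O\{\kappa(k+L)/\nu\}.
\end{equation}
Both are deterministic statements about thresholds, so they remain true for nonnormal errors. Combining them with \eqref{eq:core} and \eqref{eq:anti} proves \eqref{eq:raw} and \eqref{eq:trans}.

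\paragraph{Step 4: the lower bound.}
Let $q=1/(20V)$ and choose $x$ with $\P(\chi_k^2>x)=q$. Here $L\asymp\log V$. The $\chi_k$ density is bounded below at $\sqrt k$, and $\mu_k(r)\le2(r-\sqrt k)+1$ for $r\ge\sqrt k$. Together with the tail bound, this gives $\sqrt x-\sqrt k\asymp\kappa$. Thus $x\asymp k+L$ and $(x-k)^2\asymp L(k+L)$.

Let $f$ be the $\chi_k^2$ density and $\lambda=(x-k)/(4x)$. For $y\ge(x+k)/2$,
\[
\lambda\le-f'(y)/f(y)=(y-k+2)/(2y)\le1,
\]
so $\lambda q\le f(x)\le q$. Consider the gap above the tangent line,
\[
\Lambda(y)=\P(\chi_k^2>y)-q+f(x)(y-x),\qquad y\ge0.
\]
On $[\max(k-2,0),\infty)$ it is convex, with minimum zero at $x$. The median of $\chi^2_k$ exceeds $k-2$, and $1+x\le3V$ for large $n$. So for $y\le k-2$ we have $\Lambda(y)\ge1/2-q(1+x)\ge q$. For $u=\min\{x/(2\sqrt\nu),(x-k)/2\}$,
\[
\Lambda(x-u)=\int_{x-u}^x\{f(y)-f(x)\}\,dy\ge\tfrac12q\lambda^2u^2\gtrsim qa,\qquad a=\min\{1,L(k+L)/\nu\}.
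\]
The event $\chi^2_\nu/\nu\le1-1/(2\sqrt\nu)$ has probability bounded below for all $\nu\ge1$. Therefore $\P(kF_v>x)-q=\E\Lambda(x\chi_\nu^2/\nu)\ge cqa$. When $\Sigma=I$, the two joint probabilities at the common threshold $x$ differ by at least $(1-q)^V-(1-q-cqa)^V\gtrsim a$, and $(1-q)^V>1/2$. \qed

\subsection{Proof of Theorem \ref{thm:non}}

Define $\xi_v,R_v,S_v$ from the errors as above. We use the following case of the Hanson--Wright inequality of \cite{GSS}. If $e\in\R^n$ has independent centered entries with $\|e_i\|_p\lesssim p$ for $p\ge2$, then
\begin{equation}\label{eq:HW}
\P(|e^TQe-\E e^TQe|>y)\le2\exp\{-c\min(y^2/\nu,\sqrt y)\}.
\end{equation}
In both parts $L^3/\nu$ is small, so the deviation is typically $O(\kappa\sqrt\nu)$.

\paragraph{Part 1: concentration of the Stein kernel.}
Write $\xi_v=\sum_i\ell_i\epsilon_{iv}$, where $\sum_i\ell_i\ell_i^T=I_k$ and $|\ell_i|^2=H_{ii}$. In this part put $\eta=\sqrt{hL}$ and
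\[
\Theta_{vw}=\sum_i(\tau_{i,vw}-\Sigma_{vw})\ell_i\ell_i^T.
\]
Linear test functions give $\E\tau_i=\Sigma$. For $u,u'$ as in Definition \ref{def:stein}, the variables $U_i=u^T(\tau_i-\Sigma)u'$ are independent and centered, with $\E\exp(c|U_i|^{1/2})\le2$. For large $C$, the truncations $\tilde U_i=U_i1\{|U_i|\le CL^2\}$ typically equal $U_i$ and have $|\E\tilde U_i|\le\delta$. Since $|\tilde U_i|\lesssim L|U_i|^{1/2}$, Taylor's formula gives $\log\E e^{s\tilde U_i}\le|s|\delta+Cs^2$ for $|s|\le c/L$.

Take $s=\pm\sqrt{L/h}$. Then $|s|h\le c/L$ because $hL^3$ is small, and so
\[
\sum_i\log\E\exp(s\tilde U_i\ell_i\ell_i^T)\preceq(|s|\delta+Cs^2h)I_k\preceq CL\,I_k.
\]
For independent symmetric $k\times k$ matrices $M_i$, the matrix Laplace bound \cite{Tr} states that $\P\{\lambda_{\max}(\sum M_i)\ge y\}\le k\exp\{-y+\lambda_{\max}(\sum\log\E e^{M_i})\}$. Hence typically $\|\sum_iU_i\ell_i\ell_i^T\|\lesssim\eta$. The scalar bound with $s=\pm\sqrt{L/(kh)}$ and $\sum_iH_{ii}^2\le kh$ gives $|\sum_iU_iH_{ii}|\lesssim\eta\sqrt k$.

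For a pair $v,w$, give the span of the coordinate vectors $e_v,e_w$ the inner product $\Sigma$. Null vectors annihilate $\tau_i$ on this span and can be factored out. Applying the bounds above to an orthonormal basis shows that, typically, the bilinear form $\sum_i\ell_i\ell_i^T\otimes(\tau_i-\Sigma)$ has norm $O(\eta)$ on $\R^k\otimes\operatorname{span}(e_v,e_w)$, and $|\tr\Theta_{vv}|\lesssim\eta\sqrt k$.

\paragraph{Part 1: the path.}
Let $\xi^\circ$ be an independent Gaussian array with $\mathcal N(0,\Sigma)$ rows. Put $\xi^t=\sqrt t\,\xi+\sqrt{1-t}\,\xi^\circ$ and $T_v^t=|\xi_v^t|-r_v$, where $r$ is admissible and $\Psi(r)\gtrsim1$. Write $\theta_v=\xi_v^t/|\xi_v^t|$ and $\vartheta_{vw}=\theta_v^T\Theta_{vw}\theta_w$. Given the errors, integrate by parts along the field that moves each $\xi^t_w$ by $\Sigma_{vw}\theta_v$. This gives \eqref{eq:A} with
\[
A_{vw}=\Sigma_{vw}\theta_v^T\theta_w,\qquad a_v=\sigma_t\theta_v^T\xi_v^\circ-\frac{k-1}{|\xi_v^t|}=\frac{\sigma_t\sqrt t\,\xi_v^T\xi_v^\circ+|\xi_v^\circ|^2-k+1}{|\xi_v^t|}.
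\]
Typically $|a_v|\lesssim\sigma_t\kappa$ for active $v$. If $k\le L$, use the first expression and $|\xi_v^\circ|\lesssim\kappa$. If $k>L$, use the second, with $|\xi_v^t|\asymp\sqrt k$, $\sqrt t|\xi_v|\le|\xi_v^t|+|\xi_v^\circ|\lesssim\sqrt k$, and $|\xi_v^T\xi_v^\circ|\lesssim\kappa|\xi_v|$.

The array $\xi$ has a Stein kernel with blocks $\Sigma_{vw}I_k+\Theta_{vw}$. Differentiating in $t$ and using the Stein identities of $\xi$ and $\xi^\circ$ gives
\[
2\partial_tG_t=\sum_{v,w}\E(\vartheta_{vw}g_{vw})+\sum_v\E\Big(\frac{\tr\Theta_{vv}-\vartheta_{vv}}{|\xi_v^t|}g_v\Big).
\]
The variable $\vartheta_{vv}$ is constant along the field above, so \eqref{eq:A} remains true with this factor inside both expectations. Subtracting that identity gives \eqref{eq:B} with
\[
2B_{vw}=\vartheta_{vw}-\vartheta_{vv}A_{vw},\qquad2b_v=\vartheta_{vv}a_v+(\tr\Theta_{vv}-\vartheta_{vv})/|\xi_v^t|.
\]
Condition \eqref{eq:one} follows. The unit vectors $\theta_v\otimes e_v$ and $\theta_w\otimes e_w$ have inner product $A_{vw}$, so \eqref{eq:polar} gives $|\bar B_{vw}|\lesssim\eta(1-A_{vw}^2)$. This is \eqref{eq:two} without $\delta^2$ terms.

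At $t=1$, apply the Stein identity of $\xi$ to $\E(\xi_v^T\theta_vg_v)$. This gives \eqref{eq:A} with coefficients $A_{vw}+\vartheta_{vw}$ and $\mu_k(R_v)-(\tr\Theta_{vv}-\vartheta_{vv})/R_v$. The identity plus a form of norm $O(\eta)$ is positive, so $T^1$ is regular. Lemma \ref{lem:comp} gives
\[
|\P(R\le r)-\Psi(r)|\lesssim L^{3/2}\sqrt h.
\]
Here $k\le\nu$, and typically $|S_v-\sqrt\nu|\lesssim\kappa$ by \eqref{eq:HW}. Let $r$ satisfy \eqref{eq:reduced}. By \eqref{eq:thZ} and \eqref{eq:thF}, on the typical event both $\{Z_v\le r_v^2\}$ and $\{kF_v\le r_v^2\}$ lie between the events $\{R_v\le r_v\mp C\bar\varphi\kappa\}$. By \eqref{eq:anti} the shift costs $O(\bar\varphi L)=O(L^{3/2}\sqrt{k/\nu})$. This proves \eqref{eq:stein}.

\paragraph{Part 1: log-concave errors.}
Consider a centered log-concave law whose density is smooth and bounded above and below on a bounded convex support. By \cite[Theorem 2.3 and Proposition 3.2]{Fa}, the latter due to Klartag, it has a positive semidefinite Stein kernel with $\|u^T\tau u\|_p\le8p^2u^T\Sigma u$. The Cauchy--Schwarz inequality and Borell's bound $\|u^T\epsilon\|_p\le Cp\|u^T\epsilon\|_2$ give Definition \ref{def:stein} with an absolute $M$. By Gaussian convolution, truncation, and an affine correction, every centered log-concave law is, on its linear span, a total variation limit of such laws with the same covariance. The bound passes to the limit.

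\paragraph{Part 2.}
By \eqref{eq:thZ} and Theorem \ref{thm:normal}, it suffices to compare $\P\{\bigcap_v\mathcal E_v(r_v)\}$ with its value under normal errors, for admissible $r$ with $\Psi(r)\gtrsim1$. Let $\lambda^2=k\nu/N$. Then $\mathcal E_v(r_v)=\{q_v\le0\}$, where $q_v=\epsilon_v^T\Lambda_v\epsilon_v$ and
\[
\Lambda_v=\frac{H\cos^2\varphi_v-Q\sin^2\varphi_v}\lambda=\frac{\nu H-kQ}{N\lambda}-\frac{\sin^2\varphi_v-k/N}{\lambda}(H+Q).
\]
The definition of $\varphi_v$ gives $|\sin^2\varphi_v-k/N|\lesssim\kappa(\lambda+\kappa)/N$, so the last coefficient is $O(L/N)$. With $m_i=\max_v\sum_j\Lambda_{v,ij}^2$, it follows that
\[
\max_im_i\lesssim\iota,\qquad\sum_im_i\lesssim1,\qquad\sum_i\Lambda_{v,ii}^2\lesssim\Delta_X+L^2/N.
\]
Under either error law, Bernstein's inequality shows that $\sum_i\Lambda_{v,ii}(\epsilon_{iv}^2-1)$ is typically $O(y_0)$, where $y_0=\kappa\Delta_X^{1/2}+L^{3/2}\iota^{1/2}$. Remove this sum from $q_v$.

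For $y>0$, the smooth maximum of \cite{CCK} gives a function between the indicators of an orthant and of its shift by $y$, whose third derivatives have absolute sum $O(L^2/y^3)$. Replace the rows of errors by normal rows one at a time. Row $i$ enters through $2\epsilon_{iv}\sum_{j\ne i}\Lambda_{v,ij}\epsilon_{jv}$. The conditional means and covariances of these terms are unchanged by the replacement, and their maximum over $v$ has third absolute moment $O(L^3m_i^{3/2})$. The total Taylor remainder is $O(L^5\iota^{1/2}/y^3)$.

Under normal errors, typically $q_v=T_v^1(R_v\cos\varphi_v+S_v\sin\varphi_v)/\lambda$, with $T^1$ from \eqref{eq:path}. The factor multiplying $T_v^1$ is bounded below because $\sin\varphi_v\gtrsim\sqrt{k/N}$. Since $T^1$ is regular, the shifts cost $O\{\kappa(y+y_0)\}$. Taking $y^4=L^{9/2}\iota^{1/2}$ proves \eqref{eq:subg}. \qed

\subsection{Proof of Theorem \ref{thm:fwer}}

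Comparing $\hat\Sigma$ directly with $\Sigma$ costs $\omega L$. To reach the rate \eqref{eq:trans} we need a conditional version of Theorem \ref{thm:normal}.

\begin{lemma}\label{lem:cond}
Assume normal errors, all $\beta_v=0$, and $k\le\nu$. Let $\tilde\Sigma$ be the matrix of cosines of the vectors $(\xi_v,\zeta_v)\in\R^N$, and let $\eta=\omega\bar\varphi$. If $r$ is a common threshold that satisfies \eqref{eq:reduced} for $\Psi_{\tilde\Sigma}$, then
\[
|\P(\max_vZ_v\le r^2\mid\tilde\Sigma)-\Psi_{\tilde\Sigma}(r)|\lesssim\eta L.
\]
\end{lemma}

\begin{proof}
Fix unit vectors $u_v\in\R^N$ with Gram matrix $\tilde\Sigma$. Let $\Xi$ be an $N\times k$ standard normal matrix, let $\Omega=\Xi\Xi^T$, and let $\Pi$ be the projection onto its range. Write $\Omega_{vw}=u_v^T\Omega u_w$ and $\Pi_{vw}=u_v^T\Pi u_w$. Within this proof redefine
\[
R_v^2=\Omega_{vv},\qquad\varrho_v^2=\Omega_{vv}/\Pi_{vv},\qquad S_v^2=\varrho_v^2-R_v^2.
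\]
Then $(R_v^2)_v\sim\operatorname{diag}\{\mathcal W_V(k,\tilde\Sigma)\}$. By rotation invariance, $(R_v/S_v)_v$ has the conditional law of $(|\xi_v|/|\zeta_v|)_v$ given $\tilde\Sigma$. By the polar decomposition of $\Xi$, we may also represent $\Omega=\Pi J^TJ\Pi$, where $J$ is an $N\times N$ standard normal matrix independent of $\Pi$. With $p_v=\Pi u_v/|\Pi u_v|$, we have $\varrho_v=|Jp_v|\sim\chi_N$, independently of the beta variable $\Pi_{vv}$. Hence $R_v\sim\chi_k$ and $S_v\sim\chi_\nu$ are independent.

Let $\mathcal D_v$ and $\mathcal D_v'$ be the derivatives at $s=0$ along the flows
\[
\Xi\mapsto\{I+(e^s-1)u_vu_v^T\}\Xi,\qquad J\mapsto J\{I+(e^s-1)p_vp_v^T\}.
\]
Both act on functions of $\Omega$. Each rescales one standard normal vector and fixes variables independent of it, so
\[
\E\mathcal D_vf=\E\{(R_v^2-k)f\},\qquad\E\mathcal D'_vf=\E\{(\varrho_v^2-N)f\}.
\]
With $\rho=\tilde\Sigma_{vw}$, differentiation gives
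\[
\mathcal D_v\Omega_{ww}=2\rho\Omega_{vw},\quad\mathcal D_v\Pi_{ww}=2(\rho-\Pi_{vw})\Pi_{vw},\quad\mathcal D_v'\Omega_{ww}=\frac{2\Pi_{vw}\Omega_{vw}}{\Pi_{vv}},\quad\mathcal D'_v\Pi=0.
\]
Set $D_v^R=R_v^{-1}\mathcal D_v$ and $D_v^S=S_v^{-1}(\mathcal D_v'-\mathcal D_v)$. On functions of $(R_v,S_v)$ these are the two partial derivatives. Applying the identities above to $f/R_v$ and $f/S_v$ gives $\E D_v^Rf=\E\{\mu_k(R_v)f\}$ and $\E D_v^Sf=\E\{\mu_\nu(S_v)f\}$. Steps 1 and 3 of the proof of Theorem \ref{thm:normal} therefore apply unchanged, with a common angle $\varphi$ and common $c=\cos(t\varphi)$, $s=\sin(t\varphi)$. It remains to check \eqref{eq:two} for $0\le t\le 1$.

Let $\rho_0$, $\rho_1$, and $\rho_2$ be the cosines of the images of $u_v,u_w$ under $\Pi$, $\Xi^T$, and $I-\Pi$. Put $d=1-\rho\rho_1$ and $\pi_v=R_vS_v/\varrho_v^2$. The derivative formulas become
\begin{align*}
D_v^RR_w&=\rho\rho_1,&
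D_v^RS_w&=\frac{S_w}{R_v}\Big(\rho\rho_1\frac{R_v}{R_w}-\rho_0\rho_2\frac{\pi_v}{\pi_w}\Big),\\
D_v^SR_w&=\frac{R_w}{S_v}\Big(\rho_0\rho_1\frac{\varrho_v}{\varrho_w}-\rho\rho_1\frac{R_v}{R_w}\Big),&
D_v^SS_w&=\frac{S_w}{S_v}\Big(\rho_0\rho_1\frac{\varrho_v}{\varrho_w}-\rho\rho_1\frac{R_v}{R_w}+\rho_0\rho_2\frac{\pi_v}{\pi_w}\Big).
\end{align*}
These have the required moments because $R_v\asymp R_w\asymp r$ whenever both voxels are active.

The compression of $I-\Pi$ to a fixed plane is distributed as $(\Gamma_k+\Gamma_\nu)^{-1/2}\Gamma_\nu(\Gamma_k+\Gamma_\nu)^{-1/2}$, with independent Gram matrices. Typically this is $(\nu/N)\{I+O(\omega)\}$. Thus \eqref{eq:cos} holds as before. Since $\rho_1$ is also the cosine of $Jp_v,Jp_w$, Lemma \ref{lem:pair} applied given $\Pi$ shows that typically
\[
|\rho_1-\rho_0|\lesssim\omega d,\qquad|\log(\varrho_v/\varrho_w)|\lesssim\omega\sqrt d.
\]
Work on the typical event with both voxels active. Then $c(R_v-R_w)=s(S_v-S_w)+O(\delta)$, and so
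\[
\varrho_v^2-\varrho_w^2=\{(s/c)(R_v+R_w)+S_v+S_w\}(S_v-S_w)+O(r\delta).
\]
Here $S_v\asymp\varrho_v\asymp\sqrt\nu$, $R_v\asymp\varphi\sqrt\nu$, $c\ge1/2$, and $0\le s\le\varphi$. It follows that $\log(S_v/S_w)$, and then $\log(R_v/R_w)$, are $O(\omega\sqrt d+\delta)$.

The arithmetic mean of two positive numbers is their geometric mean times the hyperbolic cosine of half their log ratio. Symmetrizing in $v,w$ therefore replaces each monomial in the four formulas by its geometric mean, up to a factor $1+O(\omega^2d+\delta^2)$. Denote the symmetrized derivatives by $C^{RR},C^{RS},C^{SR},C^{SS}$, in the order displayed. Put $e=\omega d+\delta^2$ and $\lambda=\{R_vR_w/(S_vS_w)\}^{1/2}\asymp\varphi$. Using $\varphi|\rho_1-\rho|\lesssim\omega d$, we obtain $C^{RR}=\rho\rho_1$ and
\begin{align*}
C^{RS}&=\lambda^{-1}\{\rho\rho_1-\rho_0\rho_2+O(e)\}=O(e/\varphi),\\
C^{SR}&=\lambda\{\rho_0\rho_1-\rho\rho_1+O(e)\}=O(e),\\
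C^{SS}&=\rho_0\rho_1-\rho\rho_1+\rho_0\rho_2+O(e)=\rho\rho_1+O(e/\varphi).
\end{align*}
Consequently
\begin{align*}
\bar A_{vw}&=c^2C^{RR}-cs(C^{RS}+C^{SR})+s^2C^{SS}=1-d+O(e),\\
-2\bar B_{vw}/\varphi&=sc(C^{RR}-C^{SS})-s^2C^{RS}+c^2C^{SR}=O(e).
\end{align*}
Since $\omega$ is small and $\varphi\omega\lesssim\eta$, this proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fwer}]
Let $I_0$ be the set of true hypotheses, which we may assume is nonempty. The quantile $\hat x(I)$ increases with $I$. As in \cite{RW}, the first false rejection by either procedure therefore implies $\max_{v\in I_0}Z_v>\hat x(I_0)$. When all hypotheses are true, this event is exactly the event of a false rejection. We may thus discard the other voxels and bound $|\P(\max_vZ_v>\hat x)-\alpha|$.

Take $\gamma=(1-\alpha)/2$. Let $\Sigma^\circ=\tilde\Sigma$ in the normal case with $k\le\nu$, and $\Sigma^\circ=\Sigma$ otherwise. We claim that typically
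\begin{equation}\label{eq:plug}
|\Psi_{\hat\Sigma}(r)-\Psi_{\Sigma^\circ}(r)|\lesssim\Delta
\end{equation}
for all $r$ that satisfy \eqref{eq:reduced} for $\Psi_{\Sigma^\circ}$. There are three cases.

For normal errors with $k\le\nu$, write a pair of voxels as linear combinations of two independent ones. The cosines $\hat\Sigma_{vw}$ and $\tilde\Sigma_{vw}$ then come from the inner products $(N/\nu)\Gamma_\nu$ and $\Gamma_k+\Gamma_\nu$. Their difference is $\Gamma_k-(k/\nu)\Gamma_\nu$, which is typically $O(\kappa\sqrt k+L)=O(\nu\omega\bar\varphi)$. Lemmas \ref{lem:pair} and \ref{lem:sigma} give \eqref{eq:plug}.

For normal errors with $k>\nu$, or under the Stein condition, \eqref{eq:HW} and polarization show that the residual Gram matrix of a whitened pair is typically $\nu\{I+O(\omega)\}$. Pairs with $|\Sigma_{vw}|=1$ are estimated exactly. The same lemmas give an error $O(\omega L)=O(\Delta)$.

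For sub-Gaussian errors, \eqref{eq:HW} gives $\max_{v,w}|\hat\Sigma_{vw}-\Sigma_{vw}|\lesssim\omega$ typically. Apply the map $\Sigma\mapsto(1-a)\Sigma+aI$ to both matrices, with $a=\omega^{2/3}$. This amounts to mixing in independent normal noise. By the second part of Lemma \ref{lem:pair} and \eqref{eq:anti}, it changes each probability by $O(L\sqrt a)$. Lemma \ref{lem:sigma} compares the new matrices with error $O(L\omega/a)$. The total is $O\{(L^7/\nu)^{1/6}\}=O(\Delta)$.

By \eqref{eq:plug}, $\hat x$ typically lies between the $1-\alpha\mp C\Delta$ quantiles of the maximum of $\operatorname{diag}\{\mathcal W_V(k,\Sigma^\circ)\}$. This maximum has a continuous distribution. By Lemma \ref{lem:cond}, Theorem \ref{thm:normal}, or Theorem \ref{thm:non}, $\max_vZ_v$ exceeds either quantile with probability $\alpha+O(\Delta)$. General log-concave errors follow by the total variation approximation used earlier. This proves the first part.

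For the second part, suppose first that $L^2\le\nu$ and take $\Sigma=I$. The $Z_v$ are independent $\chi_1^2$ variables, and the residual directions $u_v$ are independent and uniform on the sphere of $\R^\nu$. The bootstrap distribution function of the maximum is
\[
\hat G(x)=\P\{\max_v(u_v^T\xi)^2\le x\mid u_1,\ldots,u_V\},\qquad\xi\sim\mathcal N(0,I_\nu).
\]
Consider $x$ for which $q=\P(\chi^2_1>x)$ satisfies $(1-\alpha)/2\le(1-q)^V\le1-\alpha$. Then $q\asymp1/V$ and $x\asymp L$. Put $\pi(s)=\P(sB>x)$, where $B\sim\mathrm{Beta}\{1/2,(\nu-1)/2\}$. Conditioning on $\xi$ gives
\[
\E\pi(|\xi|^2)=q,\qquad\E\hat G(x)=\E\{1-\pi(|\xi|^2)\}^V.
\]
The density of $B$ has logarithmic derivative at most $-(\nu-3)/2$. Hence $\pi(\nu)\le e^{-cL/\sqrt\nu}\pi(\nu+\sqrt\nu)$. Since $\pi$ is increasing, $|\pi(|\xi|^2)-q|\gtrsim qL/\sqrt\nu$ on at least one of the events $\{|\xi|^2\le\nu\}$ and $\{|\xi|^2\ge\nu+\sqrt\nu\}$. Each has probability bounded below. The function $(1-y)^V$ is convex on $[0,1]$, with second derivative at least $cV^2$ on $[0,2q]$. Subtracting its tangent at $q$ gives
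\[
\E\hat G(x)\ge(1-q)^V+2a,\qquad a=c_1L^2/\nu,
\]
for a small $c_1>0$ that is uniform over these $x$.

Choose $x$ with $(1-q)^V=1-\alpha-a$. Changing one $u_v$ changes $\hat G(x)$ by at most $q$. The bounded differences inequality and $V\ge n^2$ give
\[
\P(\hat x>x)=\P\{\hat G(x)<1-\alpha\}\le\exp\{-2a^2/(Vq^2)\}\le e^{-cL^4}.
\]
Therefore $\mathrm{FWER}\ge\alpha+a-e^{-cL^4}\ge\alpha+a/2$ for large $n$. If $L^2>\nu$, apply this argument to $\lfloor e^{\sqrt\nu}/(3n)\rfloor$ independent voxels, and let the remaining voxels be copies of the first.
\end{proof}

\end{document}
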